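\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newcommand{\wfomc}{\ensuremath{\mathsf{WFOMC}}}
\newcommand{\fotwo}{\ensuremath{\mathbf{FO}^2}}
\newcommand{\ctwo}{\ensuremath{\mathbf{C}^2}}
\newcommand{\hb}{\ensuremath{\mathsf{HB}}}
\newcommand{\barw}{\overline{w}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Lin}{\mathit{Linear}(\leq)}
\newcommand{\vchi}{\boldsymbol{\chi}}
\newcommand{\vdelta}{\boldsymbol{\delta}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\BigO}[1]{\mathcal{O}(#1)}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Domain-Liftability\\ with Counting Quantifiers and Linear Order Axiom}
\author{Claude}
\date{Autonomous unpublished manuscript}

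\begin{document}

\maketitle

\begin{abstract}
Weighted first-order model counting (\wfomc) asks for the total weight of the models of a sentence over a domain of size $n$.
T\'oth and Ku\v{z}elka proved that it can be done in time polynomial in $n$ for two-variable sentences with counting quantifiers and a linear order axiom.
The known proofs either remove the counting quantifiers by a chain of reductions, or carry witness counters for the domain elements through a dynamic program.
We give a short, self-contained proof that does neither.
It rests on the observation that $\prod_{j=0}^{k-1}(1-t^{d-j})$ is a polynomial in $t$ whose constant term is $1$ if $d\geq k$ and $0$ otherwise.
Substituting this product for every quantifier and multiplying out gives an explicit formula for \wfomc{}, which a single recurrence evaluates in polynomial time.
\end{abstract}

\section{Introduction}
Many inference problems in statistical relational learning, and many counting problems in combinatorics, are instances of weighted first-order model counting (\wfomc).
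A language is \emph{domain-liftable} if the \wfomc{} of each of its sentences is computable in time polynomial in the domain size.
The two-variable fragment \fotwo{} has this property \citep{VdB11,VdB14}, whereas three variables suffice for $\#\mathsf{P}_1$-hardness \citep{Beame15}.
\citet{Kuzelka21} extended the positive result to \ctwo{}, the two-variable fragment with counting quantifiers.
\citet{TK23} then showed that \ctwo{} stays domain-liftable when one predicate is required to be a linear order.

Their proof gives a dynamic program for universally quantified sentences.
Everything else is delegated to Skolemization \citep{VdB14} and to the reductions of \citet{Kuzelka21}, which turn counting quantifiers into cardinality constraints and remove those by interpolation.
The extended version of the paper \citep{Toth26} takes the same route.
So do the proofs through the more general acyclicity axiom \citep{MS23,Kuang26}.%
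\footnote{See \citet{MS22} and \citet{TK24} for other treatments of counting quantifiers by way of cardinality constraints.}

A second route was opened recently.
\citet{Sun26} keep the counting quantifiers and enlarge the dynamic program, so that it tracks how many witnesses the elements have collected.
They note that their algorithm supports a linear order.
\citet{Zou26} give a related program for \ctwo{} that decides one pair of elements at a time.

In this paper, we prove the theorem of T\'oth and Ku\v{z}elka without the chain of reductions and without witness counters.
One identity with a two-line proof (Lemma~\ref{l:threshold}) handles all quantifiers alike, whether they are ordinary or counting, negated or nested.
The use of this identity is our contribution.
The remaining ingredients are known: naming subformulas \citep{Scott62,GOR97}, splitting a possible world into elements and pairs \citep{Beame15}, and fixing the order and appending one element at a time \citep{TK23}.
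We prove what we need of each, so the argument depends on no outside result.

\section{Background}
We write $[n]=\{1,\ldots,n\}$ and $\Nat=\{0,1,\ldots\}$.
Vectors are set in boldface, $|\vh|$ is the sum of the entries of $\vh$, and $\vdelta_j$ is the $j$-th unit vector.
A \emph{Laurent polynomial} in $t$ may contain negative powers of $t$, while a \emph{polynomial} may not.

\subsection{First-Order Logic and Counting Quantifiers}
We fix a finite relational vocabulary and the domain $[n]$, where $n\geq1$.
A \emph{possible world} is a truth assignment to the set \hb{} of ground atoms.
Formulas of \ctwo{} are built from atoms and equalities in the variables $x$ and $y$, using Boolean connectives and the quantifiers $\forall$, $\exists$, $\exists^{\geq k}$, $\exists^{\leq k}$ and $\exists^{=k}$ with $k\in\Nat$.
The last three ask for at least, at most and exactly $k$ witnesses.
As in \citet{TK23}, sentences contain no constants.

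\subsection{Weighted First-Order Model Counting}
Each predicate $P$ has two real weights, $w(P)$ and $\barw(P)$.
The weight $W(\mu)$ of a truth assignment $\mu$ to a set of atoms is a product with one factor per atom.
A true $P$-atom contributes $w(P)$ and a false one contributes $\barw(P)$.

\begin{definition}
For a sentence $\phi$, we put $\wfomc(\phi,n,w,\barw)=\sum_{\omega\models\phi}W(\omega)$, where $\omega$ ranges over the possible worlds on $[n]$.
\end{definition}

\noindent
The sentence and the weights are fixed, and only $n$ varies.
For real weights, time means the number of arithmetic operations.
For rational weights, we also bound the number of bit operations.

Two conventions let us allow predicates of every arity.
First, we assume that no predicate is nullary, since we can sum over the constantly many assignments to such predicates.
Second, a two-variable sentence never inspects a ground atom containing three or more distinct elements.
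A predicate $P$ of arity $s$ has $N=n^s-n-(2^s-2)\binom n2$ such atoms, and they only multiply the count by $(w(P)+\barw(P))^N$.
We set these factors aside and omit those atoms from \hb{}.

\subsection{Cells and Tables}
\begin{definition}
A cell is a truth assignment to the atoms whose only variable is $x$.
A table is a truth assignment to the atoms that contain both $x$ and $y$.
\end{definition}

\noindent
A possible world amounts to a cell $\sigma_a$ for each element $a$ and a table $\pi_{ab}$ for each pair $a<b$ of elements.
Its weight is $\prod_aW(\sigma_a)\prod_{a<b}W(\pi_{ab})$.
If $\chi(x,y)$ is quantifier-free, then $\sigma_a$ determines the truth value of $\chi(a,a)$, and $\sigma_a,\sigma_b,\pi_{ab}$ determine those of $\chi(a,b)$ and $\chi(b,a)$.

\subsection{Linear Order Axiom}
The vocabulary contains a distinguished binary predicate $\leq$.
In formulas, $x<y$ abbreviates $(x\leq y)\wedge\neg(y\leq x)$.

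\begin{definition}
The models of $\psi\wedge\Lin$ are those models of $\psi$ in which $\leq$ is a reflexive linear order of the domain.
\end{definition}

\section{Approach}
The proof has three steps.
First, we express each quantifier by a polynomial.
Second, we fix the order and multiply these polynomials out, which turns \wfomc{} into a sum over colorings of the domain.
Third, we evaluate that sum by a recurrence.

\subsection{Quantifiers as Polynomials}
We begin, in the standard way, by giving a name to every quantified subformula.

\begin{lemma}
\label{l:names}
For every \ctwo{} sentence $\psi$ there is a sentence
\begin{equation}
\label{eq:nf}
\forall x\forall y:\chi_0(x,y)\ \wedge\ \bigwedge_{i=1}^m\forall x:\bigl(P_i(x)\Leftrightarrow\exists^{\geq k_i}y:\chi_i(x,y)\bigr),
\end{equation}
with fresh unary predicates $P_i$ and quantifier-free $\chi_0,\ldots,\chi_m$, such that for every $n\geq1$, forgetting the $P_i$ is a bijection from its models onto the models of $\psi$.
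\end{lemma}

\begin{proof}
Using Boolean connectives, express all quantifiers of $\psi$ by quantifiers of the form $\exists^{\geq k}$.
In step $i=1,2,\ldots$, take an innermost quantified subformula.
It has the form $\exists^{\geq k_i}y:\chi_i(x,y)$ or $\exists^{\geq k_i}x:\chi_i(y,x)$, where $\chi_i$ is quantifier-free and need not contain both variables.
Replace it by $P_i(x)$ or $P_i(y)$, respectively.
Let $\chi_0$ be the formula left when no quantifier remains.

For $i\geq1$, the formula $\chi_i$ mentions $P_j$ only if $j<i$.
Hence each possible world has exactly one expansion that satisfies the $m$ equivalences in \eqref{eq:nf}.
In that expansion, every replacement preserves truth under all assignments to $x$ and $y$.
So $\chi_0(a,b)$ has the truth value of $\psi$ for all $a$ and $b$.
\end{proof}

\noindent
The obstacle in \eqref{eq:nf} is that a test $d\geq k$ on the number $d$ of witnesses of an element ties together all the pairs containing that element.
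A power $t^d$ does not, because it is a product with one factor $t$ per witness.
We therefore express the test by a polynomial in $t^d$.
Let $t$ be an indeterminate and put
\begin{equation*}
g_k(z)=\prod_{j=0}^{k-1}\bigl(1-t^{-j}z\bigr).
\end{equation*}

\begin{lemma}
\label{l:threshold}
For all $d,k\in\Nat$, the expression $g_k(t^d)$ is a polynomial in $t$.
Its constant term is $1$ if $d\geq k$, and $0$ otherwise.
\end{lemma}

\begin{proof}
We have $g_k(t^d)=\prod_{j=0}^{k-1}(1-t^{d-j})$.
If $d<k$, the factor with $j=d$ is zero.
If $d\geq k$, all the exponents $d-j$ are positive.
\end{proof}

\subsection{Enforcing a Linear Order}
We now substitute Lemma~\ref{l:threshold} into \eqref{eq:nf} on an ordered domain.

\begin{theorem}
\label{th:formula}
Let $\psi$ be a \ctwo{} sentence with weights $(w,\barw)$.
There are a finite set $C$ of colors and Laurent polynomials $u_c$ and $r_{cc'}$ in $t$, for $c,c'\in C$, such that for every $n\geq1$,
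\begin{equation}
\label{eq:Z}
Z_n(t)=\sum_{c_1,\ldots,c_n\in C}\ \prod_{a=1}^n u_{c_a}\prod_{1\leq a<b\leq n}r_{c_ac_b}
\end{equation}
is a polynomial in $t$, and $\wfomc(\psi\wedge\Lin,n,w,\barw)=n!\cdot Z_n(0)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:names}, we may assume that $\psi$ is the sentence \eqref{eq:nf}, with $w(P_i)=\barw(P_i)=1$.
Permuting the domain preserves weights and the truth of $\psi$, so all $n!$ linear orders contribute equally.
Let $\Omega$ be the set of possible worlds in which $\leq$ is the natural order of $[n]$ and $\forall x\forall y:\chi_0(x,y)$ holds.
We need the total weight of the worlds in $\Omega$ that satisfy the $m$ equivalences.

In a given world, let $\vchi(a,b)\in\{0,1\}^m$ list the truth values of $\chi_1(a,b),\ldots,\chi_m(a,b)$.
Then $\vd(a)=\sum_{b\in[n]}\vchi(a,b)$ lists the numbers of witnesses of $a$.
For each cell $\sigma$, define Laurent polynomials $f_{\sigma,\ve}$ in $t$ by expanding
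\begin{equation*}
\prod_{i:\,\sigma\models P_i(x)}g_{k_i}(z_i)\prod_{i:\,\sigma\models\neg P_i(x)}\bigl(1-g_{k_i}(z_i)\bigr)
=\sum_{\ve}f_{\sigma,\ve}\,z_1^{e_1}\cdots z_m^{e_m},
\end{equation*}
where $\ve=(e_1,\ldots,e_m)$ and $0\leq e_i\leq k_i$.
Take $\sigma=\sigma_a$ and $z_i=t^{d_i(a)}$.
By Lemma~\ref{l:threshold}, the left side becomes a polynomial in $t$, whose constant term is $1$ if all $m$ equivalences hold at $a$, and $0$ otherwise.
Constant terms of polynomials multiply, so
\begin{equation}
\label{eq:sum}
\sum_{\omega\in\Omega}W(\omega)\prod_{a=1}^n\Bigl(\sum_{\ve}f_{\sigma_a,\ve}\,t^{\ve\cdot\vd(a)}\Bigr)
\end{equation}
is a polynomial whose constant term is the total weight we need.

It remains to write \eqref{eq:sum} in the form \eqref{eq:Z}.
Call a cell \emph{valid} if it satisfies $(x\leq x)\wedge\chi_0(x,x)$.
Let $\Pi(\sigma,\sigma')$ be the set of tables that satisfy $(x<y)\wedge\chi_0(x,y)\wedge\chi_0(y,x)$ when $x$ and $y$ are distinct elements with cells $\sigma$ and $\sigma'$.
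A world in $\Omega$ is a choice of valid cells $\sigma_a$, followed by independent choices of $\pi_{ab}\in\Pi(\sigma_a,\sigma_b)$ for $a<b$.
Multiplying out the product in \eqref{eq:sum} also chooses a vector $\ve_a$ for each $a$.
The resulting exponent of $t$ splits over elements and pairs:
\begin{equation*}
\sum_a\ve_a\cdot\vd(a)=\sum_a\ve_a\cdot\vchi(a,a)+\sum_{a<b}\bigl(\ve_a\cdot\vchi(a,b)+\ve_b\cdot\vchi(b,a)\bigr).
\end{equation*}
Let $C$ consist of the pairs $(\sigma,\ve)$ with $\sigma$ valid.
Once the colors $c_a=(\sigma_a,\ve_a)$ are fixed, we can sum over each table $\pi_{ab}$ separately.
This gives \eqref{eq:Z} with
\begin{equation*}
u_{(\sigma,\ve)}=W(\sigma)\,f_{\sigma,\ve}\,t^{\ve\cdot\vchi(x,x)},
\qquad
r_{(\sigma,\ve)(\sigma',\ve')}=\sum_{\pi\in\Pi(\sigma,\sigma')}W(\pi)\,t^{\ve\cdot\vchi(x,y)+\ve'\cdot\vchi(y,x)},
\end{equation*}
where $\vchi$ is evaluated under $\sigma$ in the first formula and under $\sigma,\sigma',\pi$ in the second.
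Neither formula involves $n$.
\end{proof}

\subsubsection*{A Worked Example}
Let all weights be one.
Let $\psi$ say that $R(x,y)$ implies $x<y$, and that every element has at most one outgoing and at most one incoming $R$-edge.
For a fixed order, a model is a partition of the domain into increasing paths.
The number of models is therefore the Bell number $B_n$.

In the form \eqref{eq:nf}, we may take $k_1=k_2=2$ and
\begin{equation*}
\chi_0=\bigl(R(x,y)\Rightarrow x<y\bigr)\wedge\neg P_1(x)\wedge\neg P_2(x),\qquad
\chi_1=R(x,y),\qquad\chi_2=R(y,x).
\end{equation*}
There is one valid cell, and there are two admissible tables, one with the edge $R(x,y)$ and one without it.
We have $1-g_2(z)=\lambda_1z+\lambda_2z^2$, where $\lambda_1=1+t^{-1}$ and $\lambda_2=-t^{-1}$.
Thus only the four colors with $\ve=(i,j)\in\{1,2\}^2$ contribute, and
\begin{equation*}
u_{(i,j)}=\lambda_i\lambda_j,\qquad r_{(i,j)(i',j')}=1+t^{i+j'}.
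\end{equation*}
The sum $\lambda_1t^d+\lambda_2t^{2d}$ equals $1$, $1$ and $t+t^2-t^3$ for $d=0,1,2$.
With these values, \eqref{eq:Z} gives
\begin{equation*}
Z_1=1,\qquad Z_2=2,\qquad Z_3=4+(1+t+t^2-t^3)^2.
\end{equation*}
The constant terms are the Bell numbers $1$, $2$ and $5$.
The negative powers of $t$ cancel only in the sum, so $t$ must stay symbolic until the end.

\subsection{Domain-Liftability of \texorpdfstring{\ctwo{}}{C2} with Linear Order}
A sum of the form \eqref{eq:Z} can be evaluated by the recurrence that \citet{TK23} use for universally quantified sentences.

\begin{theorem}
\label{th:main}
For every \ctwo{} sentence $\psi$ and all weights $(w,\barw)$, the value $\wfomc(\psi\wedge\Lin,n,w,\barw)$ is computable in time polynomial in $n$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:formula}, it suffices to compute $Z_n(t)$.
Number the colors $1,\ldots,p$.
For $\vh\in\Nat^p$, let $T[\vh]$ be the sum of those terms of $Z_{|\vh|}$ in which each color $j$ occurs exactly $h_j$ times.
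Then $Z_n=\sum_{|\vh|=n}T[\vh]$.
If the last element has color $j$, it contributes $u_j$, and one factor $r_{lj}$ for each earlier element of color $l$.
Hence $T[\mathbf 0]=1$ and, for $\vh\neq\mathbf 0$,
\begin{equation}
\label{eq:rec}
T[\vh]=\sum_{j:\,h_j>0}T[\vh-\vdelta_j]\;u_j\prod_{l=1}^p r_{lj}^{(\vh-\vdelta_j)_l}.
\end{equation}

There are $\BigO{n^p}$ vectors with $|\vh|\leq n$.
Each takes $\BigO{n}$ steps, where a step is an addition or a multiplication by one of the fixed Laurent polynomials $u_j$, $r_{lj}$.
Every intermediate result is a sum of at most $p^n$ products, each of at most $n^2$ fixed Laurent polynomials.
Its exponents are therefore $\BigO{n^2}$ in absolute value, and $Z_n$ is obtained with $\BigO{n^{p+3}}$ arithmetic operations.

For integer weights, the same description shows that all coefficients have $\BigO{n^2}$ bits.
Rational weights reduce to this case, since multiplying all weights by a common denominator $D$ multiplies the count by $D^{|\hb|}$.
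\end{proof}

\noindent
The applications in \citet{TK23}, such as their predecessor relations, also use \emph{cardinality constraints}.
These have the form $|P|\bowtie k$, where $|P|$ is the number of true $P$-atoms and ${\bowtie}\in\{\leq,=,\geq\}$.
The usual device of symbolic weights covers them.

\begin{corollary}
Theorem~\ref{th:main} remains true if $\psi$ is conjoined with a fixed number of cardinality constraints, whose bounds may be given along with $n$.
\end{corollary}

\begin{proof}
For each constrained predicate $P$, replace $w(P)$ everywhere by $w(P)s_P$, where $s_P$ is a new indeterminate.
The arguments above only add and multiply weights, so they remain valid.
There are constantly many indeterminates and all degrees are polynomial in $n$, so the running time stays polynomial.
In the result, the coefficient of $\prod_Ps_P^{n_P}$ is the total weight of the models with $|P|=n_P$ for each constrained $P$.
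Add up the coefficients that the constraints allow.
\end{proof}

\subsection{Relation to Earlier Proofs}
The product in Lemma~\ref{l:threshold} is a classical $q$-Pochhammer symbol.
At $t=1/q$, it is the probability that $k$ random vectors in $\mathbb{F}_q^d$ are linearly independent.
For $k=1$ and $t=0$ it reads $1-0^d$, which is the cancellation behind the Skolemization of \citet{VdB14}.
Recovering an exact value from a sum whose poles cancel is familiar from border rank arguments \citep{Bini80}.
We are not aware of an earlier use of this product to eliminate counting quantifiers.

The reduction of \citet{Kuzelka21}, on which the original proof depends, also ends by extracting a coefficient.
To get there, it rewrites negated and nested counting quantifiers into the form $\forall x\exists^{=k}y$ and splits each counted relation into $k$ functions.
It then enforces functionality by existential quantifiers and cardinality constraints, corrects for overcounting, and Skolemizes.
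Lemma~\ref{l:threshold} replaces all of these steps.
Negation, in particular, is just the passage from $g_k$ to $1-g_k$.

In the direct programs of \citet{Sun26} and \citet{Zou26}, the state of an element changes whenever it gains a witness.
Adding an element thus moves the other elements between states, and these transitions have to be counted as well.
\citet{Zou26} do so with a pivot element, separate histograms of processed and pending elements, and a lemma showing that this summary suffices.
In our proof, an element never changes its color, and adding an element is the single product in \eqref{eq:rec}.
The price is that our intermediate values are signed, so they do not directly yield a sampler as those of \citet{Zou26} do.

\section{Conclusion}
We gave a self-contained proof that \ctwo{} with a linear order axiom is domain-liftable.
Once every quantifier is replaced by the product $\prod_{j=0}^{k-1}(1-t^{d-j})$, the weighted model count becomes $n!$ times the constant term of a sum over colorings.
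The recurrence known for universally quantified sentences then handles all of \ctwo{}.

\begin{thebibliography}{99}

\bibitem[Beame et~al.(2015)]{Beame15}
P.~Beame, G.~Van~den Broeck, E.~Gribkoff, and D.~Suciu.
Symmetric weighted first-order model counting.
In \emph{Proceedings of PODS}, 2015.

\bibitem[Bini(1980)]{Bini80}
D.~Bini.
Relations between exact and approximate bilinear algorithms. Applications.
\emph{Calcolo}, 17:87--97, 1980.

\bibitem[Gr\"adel et~al.(1997)]{GOR97}
E.~Gr\"adel, M.~Otto, and E.~Rosen.
Two-variable logic with counting is decidable.
In \emph{Proceedings of LICS}, 1997.

\bibitem[Kuang et~al.(2026)]{Kuang26}
Q.~Kuang, O.~Ku\v{z}elka, Y.~Wang, and Y.~Wang.
Bridging weighted first order model counting and graph polynomials.
In \emph{Proceedings of CSL}, 2026. arXiv:2407.11877.

\bibitem[Ku\v{z}elka(2021)]{Kuzelka21}
O.~Ku\v{z}elka.
Weighted first-order model counting in the two-variable fragment with counting quantifiers.
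\emph{Journal of Artificial Intelligence Research}, 70:1281--1307, 2021.

\bibitem[Malhotra and Serafini(2022)]{MS22}
S.~Malhotra and L.~Serafini.
Weighted model counting in FO$^2$ with cardinality constraints and counting quantifiers: A closed form formula.
In \emph{Proceedings of AAAI}, 2022.

\bibitem[Malhotra and Serafini(2023)]{MS23}
S.~Malhotra and L.~Serafini.
Weighted first order model counting with directed acyclic graph axioms.
arXiv:2302.09830, 2023.

\bibitem[Scott(1962)]{Scott62}
D.~Scott.
A decision method for validity of sentences in two variables.
\emph{Journal of Symbolic Logic}, 27:477, 1962.

\bibitem[Sun et~al.(2026)]{Sun26}
S.~Sun, A.~Klipfel, O.~Ku\v{z}elka, Y.~Wang, and Y.~Chang.
A fast model counting algorithm for two-variable logic with counting and modulo counting quantifiers.
arXiv:2605.03391, 2026.

\bibitem[T\'oth and Ku\v{z}elka(2023)]{TK23}
J.~T\'oth and O.~Ku\v{z}elka.
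Lifted inference with linear order axiom.
In \emph{Proceedings of AAAI}, 2023. arXiv:2211.01164.

\bibitem[T\'oth and Ku\v{z}elka(2024)]{TK24}
J.~T\'oth and O.~Ku\v{z}elka.
Complexity of weighted first-order model counting in the two-variable fragment with counting quantifiers: A bound to beat.
arXiv:2404.12905, 2024.

\bibitem[T\'oth et~al.(2026)]{Toth26}
J.~T\'oth, Q.~Kuang, K.~Zou, V.~K\r{u}la, Y.~Wang, Y.~Wang, and O.~Ku\v{z}elka.
Weighted first-order model counting over ordered domains.
arXiv:2608.10877, 2026.

\bibitem[Van~den Broeck(2011)]{VdB11}
G.~Van~den Broeck.
On the completeness of first-order knowledge compilation for lifted probabilistic inference.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Van~den Broeck et~al.(2014)]{VdB14}
G.~Van~den Broeck, W.~Meert, and A.~Darwiche.
Skolemization for weighted first-order model counting.
In \emph{Proceedings of KR}, 2014.

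\bibitem[Zou et~al.(2026)]{Zou26}
K.~Zou, V.~K\r{u}la, Y.~Wang, Y.~Wang, Y.~Chang, and O.~Ku\v{z}elka.
Practical lifted sampling for two-variable logic with counting quantifiers.
arXiv:2612.16091, 2026.

\end{thebibliography}

\end{document}
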